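\documentclass[a4paper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\emph{STEP #1:}}
\newcommand{\phase}[1]{\par\smallskip\emph{Phase #1.}}

\title{\LARGE\bf Fast-Sampled Memoryless Feedback Emulates Adaptive Control for Unknown Deterministic Systems of Relative Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon control of a deterministic nonlinear system whose dynamics and initial state are only known to lie in compact sets. The control set is compact and convex, an output is measured without noise, and the control affects the velocity of this output at every state. We prove that every sampled-data controller with memory can be emulated, uniformly over dynamics and initial states, by a policy that depends only on the time and the current output, provided that this policy is sampled fast enough. Hence, for every prior, the least averaged cost of a memoryless policy converges to the Bayes-optimal value as the sampling period vanishes. The same holds for the minimax cost and the minimax regret. If the dynamics are analytic and the whole state is measured, one memoryless policy is nearly optimal for all dynamics and initial states at once. Explicit examples show why actuation, sampling and analyticity are assumed.
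\end{abstract}

\section{Introduction}

Many model-based Reinforcement Learning (RL) algorithms describe an unknown system by a probability distribution $\pi$ on its dynamics, and choose a controller by minimizing the cost averaged over $\pi$ \cite{PILCO,MBPO}. Domain randomization does the same with a distribution of simulators \cite{Chen}. The basic question is how well the resulting controller performs on the true system.

Pesare, Palladino and Falcone \cite{PPF} studied this step for deterministic nonlinear systems and \emph{open-loop} controls. They proved that the averaged value is Lipschitz continuous in $\pi$ for the 1-Wasserstein distance $W_1$. It therefore approaches the true value when $\pi$ concentrates at the true dynamics. The linear quadratic case is treated in \cite{PPF2}, and sample average approximations in \cite{MM,AMS}. Policy search methods, however, minimize over \emph{feedback} laws. This makes no difference to the value when the dynamics is known. When it is unknown, feedback leads to a different problem, whose value we determine here.

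The natural benchmark is the Bayes-optimal, or dual, controller \cite{Feldbaum}, which remembers its measurements and probes the system when this pays off. A policy that only sees the current measurement appears unable to do so, and in general Markov decision processes it can be much worse \cite{Ghosh}. Accordingly, the guarantees for domain randomization in \cite{Chen} concern history-dependent policies. For linear systems, static gains are analyzed in \cite{Fuj1} when the distribution is concentrated, and history-dependent policies in \cite{Fuj2}. The positive results closest to ours are those of Miller \cite{Miller}, who obtains nearly optimal performance on a compact set of linear plants with a dynamic periodic controller, and of Ho-Mock-Qai and Dayawansa \cite{HD}, who use static time-varying feedback for simultaneous stabilization.

We keep the deterministic framework of \cite{PPF}, with a compact convex control set, and we allow the state to be only partly measured. The one structural assumption is that the control always has some effect on the velocity of the measured output. This is what we mean by relative degree one. Informally, our main result reads: \emph{if the output is measured exactly and sampled fast enough, then whatever an adaptive controller achieves is achieved, up to an arbitrarily small error, by a function of the time and the current output}. The approximation is uniform over dynamics and initial states, and no prior enters its construction. Thus, in the limit of fast sampling, minimizing the averaged cost over memoryless policies solves the dual control problem. If moreover the dynamics are analytic and the state is measured, the loss with respect to a fully informed controller vanishes, however spread out $\pi$ is.

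The policy keeps its memory in the output of the plant. Signalling through controls and states goes back to Witsenhausen \cite{Wits}, coding in the low-order digits to \cite{Bismut,SA}, and the environment is used as a memory for RL in \cite{Peshkin}. The obstacle here is a circularity. To write digits one needs an accurate model of the plant, and to acquire and keep a model one needs memory. Moreover, the digits are arbitrary at the initial time. We break the circle with pairwise tests, in the spirit of Le Cam \cite{LeCam}, that work from any state. We then use two memories on different scales, each of which maintains the other. One is based on sliding modes \cite{Utkin}, the other on a theorem of Levin and Krasinkiewicz in continuum theory \cite{Levin,Kras}.

Section~\ref{sec:problem} formulates the problems. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:tests} examines the assumptions on three examples, and section~\ref{sec:conclusions} lists some open questions.

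\section{Problem formulation}\label{sec:problem}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the sup norm and $\norm{\cdot}_1$ for the norm of $L^1(0,T)$. A $\gamma$-net of a metric space is a finite subset that comes within distance $\gamma$ of every point.

Let $U\subset\R^m$ be compact and convex, and let $K\subset\R^n$ be compact. Let $X\subset C^0(\R^n\times U;\R^n)$ be compact for locally uniform convergence. We fix a metric $d$ for the compact space $\Omega\coloneqq X\times K$. For $\omega=(g,x_0)\in\Omega$ and a measurable control $u\colon[0,T]\to U$, consider
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\dot x(t)&=g(x(t),u(t)), \qquad x(0)=x_0,\\
y(t)&=Cx(t),
\end{aligned}
\right.
\end{equation}
where $C$ is a known $p\times n$ matrix, together with the cost
\[
J_\omega[u]\coloneqq\int_0^T\ell(x(t),u(t))\,dt+h(x(T)).
\]
We assume the following.
\begin{enumerate}[leftmargin=2.8em]
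\item[$(H1)$] The maps $g\in X$ have at most linear growth in $x$ and are Lipschitz in $x$ on each bounded set, uniformly in $g$ and $u$.
\item[$(H2)$] The functions $\ell$ and $h$ are continuous.
\end{enumerate}
By $(H1)$, all trajectories stay in a compact set $D$. We put $Y\coloneqq C(D)$. By Gronwall's Lemma, the trajectory and the cost are uniformly continuous functions of $(\omega,u)$ when controls carry the $L^1$ distance. The structural assumption is:
\begin{enumerate}[leftmargin=2.8em]
\item[$(H3)$] For all $g\in X$ and $x\in D$, the map $u\mapsto Cg(x,u)$ is not constant on $U$.
\end{enumerate}

\begin{remark}
Assumption $(H3)$ requires neither controllability nor observability. The direction and the sign in which the control acts may be unknown, and the drift may be much stronger than the control. If $g(x,u)=g_0(x)+g_1(x)u$ and $U$ has nonempty interior, it says that the matrix $Cg_1(x)$ is never zero.
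\end{remark}

\subsection{Problem A: control with known dynamics}
A controller that knows $\omega$ can reach the value
\[
V(\omega)\coloneqq\inf_u J_\omega[u],
\]
which is a continuous function on $\Omega$.

\subsection{Problem B: adaptive control}
A \emph{strategy} $\alpha$ consists of a partition $0=s_0<\dots<s_R=T$ and of Borel maps $\alpha_r\colon Y^{r+1}\to U$, $0\le r<R$. It applies the control
\[
u(t)=\alpha_r\bigl(y(s_0),\dots,y(s_r)\bigr),\qquad t\in[s_r,s_{r+1}).
\]
We denote by $u^\alpha_\omega$ the resulting control and set $J_\omega[\alpha]\coloneqq J_\omega[u^\alpha_\omega]$. Recurrent policies and controllers that update a posterior online, at any sampling rate, are of this form. For a Borel probability measure $\mu$ on $\Omega$, the \emph{Bayes-optimal value} is
\[
V^{\ad}_\mu\coloneqq\inf_\alpha\int_\Omega J_\omega[\alpha]\,d\mu(\omega),
\]
where the partition is also free. The setting of \cite{PPF} corresponds to $\mu=\pi\otimes\delta_{x_0}$.

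\subsection{Problem C: memoryless policy search}
A \emph{memoryless policy} $k$ with period $\tau>0$ is a strategy of the special form
\[
u(t)=k_j\bigl(y(j\tau)\bigr),\qquad t\in[j\tau,(j+1)\tau)\cap[0,T],
\]
with Borel maps $k_j\colon Y\to U$. It is deterministic, and it has no access to earlier outputs or controls. Its averaged value is
\[
V^\tau_\mu\coloneqq\inf_k\int_\Omega J_\omega[k]\,d\mu(\omega).
\]
Clearly $\int V\,d\mu\le V^{\ad}_\mu\le V^\tau_\mu$. We ask two questions.
\begin{enumerate}[label=(\Alph*)]
\item What is the limit of $V^\tau_\mu$ as $\tau\to0$?
\item Must $\mu$ be concentrated for a minimizer of Problem~C to be nearly optimal for the true system?
\end{enumerate}

\section{Main Results}\label{sec:results}

Both answers follow from a theorem that involves neither a cost nor a prior.

\begin{theorem}\label{thm:main}
Assume $(H1)$ and $(H3)$. Let $\alpha$ be a strategy and let $\eps>0$. For every sufficiently small $\tau>0$ there is a memoryless policy $k$ with period $\tau$ such that, for every $\omega\in\Omega$, some $\omega'\in\Omega$ satisfies
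\begin{equation}\label{eq:main}
d(\omega,\omega')<\eps,\qquad \norm{u^k_\omega-u^\alpha_{\omega'}}_1<\eps .
\end{equation}
If the maps $\alpha_r$ are continuous, the statement holds with $\omega'=\omega$.
\end{theorem}

We use the following theorem of Levin \cite{Levin} and Krasinkiewicz \cite{Kras}. \emph{If $Z$ is a compact metric space, there is a dense $G_\delta$ set of maps $\phi\in C^0(Z;[0,1])$ such that every continuum contained in a level set of $\phi$ is indecomposable}, that is, not a union of two proper subcontinua. An arc is decomposable, and the image of a nonconstant path contains an arc. Taking $Z=\R^p/\Z^p$, we obtain a continuous $\Z^p$-periodic function
\begin{equation}\label{eq:bing}
\phi\colon\R^p\to\R\ \text{ constant along no nonconstant path.}
\end{equation}
For $p=1$, the function $\sin(2\pi y)$ will do.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set of \emph{velocity maps}
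\[
\F\coloneqq\{Cg(x,\cdot):g\in X,\ x\in D\}
\]
is compact in $C^0(U;\R^p)$. Along a trajectory of \eqref{eq:system}, put $F_t\coloneqq Cg(x(t),\cdot)$, so that $\dot y(t)=F_t(u(t))$. By $(H1)$, $(H3)$ and compactness, there are $M,c,\Lambda>0$ with
\[
\norm{F}\le M,\quad \operatorname{diam}F(U)\ge3c,\quad \norm{F_t-F_s}\le\Lambda|t-s|
\]
for all $F\in\F$ and all trajectories. In particular, the distance between the outputs of two trajectories changes at rate at most $2M$.

A \emph{rule} on a time interval is a Borel function of $(t,y)$ that gives the control at the sampling instants in that interval. The period $\tau$ is always chosen last. The constants in $O(\tau)$ may depend on all earlier choices, but not on the trajectory. These terms also absorb the mismatch between the sampling instants and the endpoints of our intervals. The proof has six steps.

\step{1} We separate two velocity maps, starting from arbitrary states. \emph{Let $F^1\ne F^2$ in $\F$. There are $S,\kappa>0$ such that, for every $\delta>0$, every interval $I\subset[0,T]$ of length $S\delta$ carries a rule with the following property. Say that a trajectory has type $i$ if $\norm{F_t-F^i}\le\kappa$ on $I$. If $\tau\le\kappa\delta$, then any two trajectories of types $1$ and $2$ that follow the rule have outputs at least $\kappa\delta$ apart at the end of $I$.}

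Choose a unit vector $\xi$ such that the functions $v_i\coloneqq\xi\cdot F^i$ are nonconstant and distinct. This only excludes three proper subspaces. Choose controls $u_i^\pm,u^0$ and numbers $w_i$ and $\nu>0$ with
\[
\pm\bigl(v_i(u_i^\pm)-w_i\bigr)\ge2\nu,\qquad v_1(u^0)\ne v_2(u^0).
\]
Then $|w_i|\le M$ and $\nu\le M/2$. Measure time in units of $\delta$ and let $z\coloneqq\xi\cdot y/\delta$, regarded as a point of $\R/\Z$. In these units $\dot z=\xi\cdot F_t(u)$, and the sampling period is at most $\kappa$.

The $i$-th \emph{relay} has a centre $z_*$ that moves with speed $w_i$. It applies $u_i^+$ if $z-z_*\in[-\frac12,0)$ and $u_i^-$ if $z-z_*\in[0,\frac12)$. Take $\kappa\le\nu$ small. Under this relay, a trajectory of type $i$ approaches the centre at rate at least $\nu$ until it is within $2M\kappa$ of it, and then stays that close. The rule has three parts.

First use relay $1$ for a time $1/\nu$, with a centre that arrives at $\frac14$. Every trajectory of type $1$ ends at $\frac14+O(\kappa)$.

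Next use relay $2$ for a time $S_2\coloneqq1/(16M)$, with a centre that starts at $0$. A trajectory of type $1$ moves by at most $\frac18$ relative to this centre, so it receives $u_2^-$ at every sampling instant. It ends within $O(\kappa)$ of $z_1\coloneqq\frac14+S_2v_1(u_2^-)$. A trajectory of type $2$ ends at distance at least $\nu S_2-O(\kappa)$ from the point $z_2\coloneqq\frac12+S_2w_2$ opposite to the centre.

Finally apply $u^0$ for a time $S_3>0$ chosen so that
\[
z_1+S_3v_1(u^0)=z_2+S_3v_2(u^0)\quad\text{in }\R/\Z .
\]
Type $1$ ends within $O(\kappa)$ of this point, and type $2$ at distance at least $\nu S_2-O(\kappa)$ from it. The constants in $O(\kappa)$ do not depend on $\kappa$, $\delta$ or $\tau$. The claim follows with $S=1/\nu+S_2+S_3$ and $\kappa$ small.

\step{2} We make the output reveal the velocity map. \emph{Let $\eta,\beta>0$ and $[t_0,t_0+\beta]\subset[0,T]$. There are $t_1\in(t_0,t_0+\beta]$, $\Delta>0$ and a rule on $[t_0,t_1]$, all independent of $\tau$, such that for small $\tau$ any two trajectories that follow the rule satisfy}
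\begin{equation}\label{eq:sense}
|y(t_1)-y'(t_1)|\le\Delta\ \Longrightarrow\ \norm{F_{t_1}-F'_{t_1}}\le\eta .
\end{equation}

The set of pairs $(F^1,F^2)\in\F^2$ with $\norm{F^1-F^2}\ge\eta$ is compact, and we may suppose that it is not empty. Around each pair take the product of the two open balls of radius $\kappa/2$, with $\kappa$ given by Step~1. Extract a finite subcover, with constants $\kappa_1,\kappa_2,\dots$. Run the corresponding rules one after another, with scales $\delta_1,\delta_2,\dots$. Choose the scales so small that the total duration is at most $\beta$ and at most $\min_i\kappa_i/(2\Lambda)$. Let them decrease so fast that the rules after the $i$-th last at most $\kappa_i\delta_i/(4M)$ in total.

If $\norm{F_{t_1}-F'_{t_1}}>\eta$, the two trajectories have types $1$ and $2$ for some rule $i$. Their outputs are at least $\kappa_i\delta_i$ apart when that rule ends, and at least $\kappa_i\delta_i/2$ apart at $t_1$. So any $\Delta<\min_i\kappa_i\delta_i/2$ works.

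\step{3} We show that an accurate model provides a finite memory. \emph{Let $\Sigma$ be a finite set and $B\ge1$ an integer. There are $\eta_0>0$ and Borel maps $\chi_1,\dots,\chi_B\colon\R^p\to\Sigma$ with the following property. For all $F\in\F$, $\sigma\in\Sigma$ and $b_1,\dots,b_B\in\R^p$, there is $u\in U$ such that, for $j=1,\dots,B$,}
\begin{equation}\label{eq:code}
|z-b_j-F(u)|\le\eta_0\ \Longrightarrow\ \chi_j(z)=\sigma .
\end{equation}
\emph{For fixed $F$ and $\sigma$, this $u$ can be chosen as a Borel function of $(b_1,\dots,b_B)$.}

Identify $\Sigma$ with $\Z/Q\Z$. For each $c'>0$ there is $\zeta(c')>0$ such that $\phi(b+F(\cdot))$ has oscillation at least $\zeta(c')$ on the segment $[u',u'']\subset U$, whenever $F\in\F$, $b\in\R^p$ and $|F(u')-F(u'')|\ge c'$. Indeed, the oscillation is positive by \eqref{eq:bing}, and it is continuous in $(F,u',u'',b\bmod\Z^p)$, which ranges in a compact set.

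Starting from $c_0\coloneqq c$, define
\[
\lambda_j\coloneqq\frac{\zeta(c_{j-1})}{Q+1},\qquad \chi_j\coloneqq\lfloor\phi/\lambda_j\rfloor\bmod Q,
\]
and choose $c_j>0$ such that $|z-z'|\le c_j$ implies $|\phi(z)-\phi(z')|<\lambda_j/3$. Let $\eta_0\coloneqq\min_jc_j$.

Given $F$, we build nested segments $I_j\subset U$ whose endpoints have images under $F$ at least $c_j$ apart. The segment $I_0$ exists because $\operatorname{diam}F(U)\ge3c$ and $U$ is convex. On $I_{j-1}$, the function $\phi(b_j+F(\cdot))$ covers an interval of length $(Q+1)\lambda_j$. Hence it covers some $[l\lambda_j,(l+1)\lambda_j]$ with $l\equiv\sigma$. Let $I_j$ be a subsegment that is mapped onto the closed middle third of this interval, with endpoints going to endpoints. The choice of $c_j$ lets the induction continue.

For every $u\in I_B$ and every $j$, the number $\phi(b_j+F(u))$ thus lies in the closed middle third of an interval with $l\equiv\sigma$. This implies \eqref{eq:code}. It is a closed condition on $(b_1,\dots,b_B)$, and $I_B$ is not a point. The first element that satisfies it, in a fixed dense sequence of $I_0$, is therefore a Borel choice. This proves the claim.

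We use it as follows. Group the sampling periods into \emph{blocks} of $B$. Suppose that, at the start of a block, the policy has computed from the time and the output $y$ a model $\hat F\in\F$ and a symbol $\sigma$, one component of which is a control $u^*$. In the first period it applies the control of \eqref{eq:code} for $F=\hat F$ and
\[
b_j=y/\tau+(j-1)\hat F(u^*).
\]
After $j$ periods, $1\le j<B$, it evaluates $\chi_j$ at the current output divided by $\tau$, and applies the control contained in the resulting symbol. Assume that
\begin{equation}\label{eq:accuracy}
\norm{\hat F-F_t}\le\eta_0/B\quad\text{during the block.}
\end{equation}
By induction on $j\le B$, the output divided by $\tau$ is within $j\eta_0/B$ of $b_j+\hat F(u)$ after $j$ periods, and so $\chi_j$ returns $\sigma$. Thus $u^*$ is applied in the last $B-1$ periods, and $\chi_B$ recovers $\sigma$ at the start of the next block. We say that the policy \emph{commands} $u^*$ and holds $\sigma$ in its \emph{register}. The policy itself is still memoryless.

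\step{4} We set up the emulation. For a strategy $\alpha$ and $\ba=(a_0,\dots,a_{R-1})\in Y^R$, let $u_{\ba}$ be the control equal to $\alpha_r(a_0,\dots,a_r)$ on $[s_r,s_{r+1})$. This step and the next prove the following. \emph{For every strategy $\alpha$, every $\rho>0$ and all small $\tau$, there is a memoryless policy such that each of its closed-loop trajectories satisfies, for some $\ba\in Y^R$,}
\begin{equation}\label{eq:emul}
\max_r|y(s_r)-a_r|\le\rho,\qquad \norm{u-u_{\ba}}_1\le\rho .
\end{equation}

Let $0<\gamma\le\min\{c/16,1/4\}$. Choose $\gamma$-nets $Y_0\subset Y$, $\mathcal H\subset\F$ and $U_0\subset U$. Since $\F$ is equicontinuous, we may take $U_0$ so fine that $\operatorname{diam}F(U_0)\ge2c$ for all $F\in\F$. Fix an integer $B\ge2M/\gamma$.

A \emph{mode} $q$ consists of a coarse model $H\in\mathcal H$ and a \emph{record} $(a_0,\dots,a_r)\in Y_0^{r+1}$, with $0\le r<R$. Let $u_q\in U_0$ be within $\gamma$ of $\alpha_r(a_0,\dots,a_r)$. A symbol consists of a mode, a commanded control in $U_0$, and a status, which is \emph{waiting}, \emph{moving} or \emph{settled}. Apply Step~3 to this finite set of symbols and put
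\[
\eta\coloneqq\tfrac14\min\{\gamma,\eta_0/B\}.
\]
Only now choose an $\eta$-net $\{G_1,\dots,G_N\}\subset\F$ of fine models. They are not part of the register, so these choices are not circular. Subdivide the intervals $[s_r,s_{r+1}]$ into \emph{rounds} of length at most $\min\{\eta/\Lambda,\gamma/M\}$. Within a round, $F_t$ varies by at most $\eta$ and $y$ by at most $\gamma$.

Suppose that \eqref{eq:accuracy} holds and that the coarse model in the register satisfies $\norm{H-F_t}\le2\gamma$. Then the mean of $\dot y$ over a block that commands $u^*$ is within $2\gamma+2M/B\le3\gamma$ of $H(u^*)$. Let a unit vector $\xi$, a number $w$ and controls $u^\pm\in U_0$ satisfy
\begin{equation}\label{eq:margin}
\pm\bigl(\xi\cdot H(u^\pm)-w\bigr)\ge4\gamma,
\end{equation}
so that $|w|\le M$. Let $L\subset\R$ be a translate of a lattice. To \emph{steer to $L$} means to command, in each block, $u^+$ if $\xi\cdot y-wt$ is below the nearest point of $L$, and $u^-$ otherwise. Ties are broken in a fixed way. The distance from $\xi\cdot y-wt$ to $L$ then decreases at mean rate at least $\gamma$ until it is $O(\tau)$. From then on, $\xi\cdot y-wt$ stays within $O(\tau)$ of the same point of $L$. If $L$ has spacing $\gamma\delta$, the approach takes at most $\delta/2+O(\tau)$.

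Each mode has its own steering data. Choose $u_q'\in U_0$ with $|H(u_q')-H(u_q)|\ge c$. Let $\xi_q$ be the direction of $H(u_q')-H(u_q)$, and let $w_q\coloneqq\xi_q\cdot H(u_q)+4\gamma$. These satisfy \eqref{eq:margin} with $u^-=u_q$ and $u^+=u_q'$. They are used unless we say otherwise.

\step{5} We define the policy round by round. At the start of a round $[t_0,t_4]$ we require the following property.
\begin{enumerate}[leftmargin=2.2em]
\item[$(P)$] Each closed-loop trajectory has been assigned points $a_r\in Y_0$ with $|a_r-y(s_r)|\le2\gamma$, for all $s_r<t_0$. These form its record. Two trajectories with different records have outputs at least $\Delta_0$ apart at $t_0$, where $\Delta_0>0$ does not depend on $\tau$.
\end{enumerate}
At $t_0=0$ all records are empty, and $(P)$ holds with $\Delta_0=1$. Put $\beta\coloneqq\min\{\gamma(t_4-t_0),\Delta_0/(4M)\}$. The round has four phases, whose endpoints do not depend on $\tau$.

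\phase{1 (sensing)} On $[t_0,t_1]$ use the rule of Step~2, and decrease $\Delta$ so that $\Delta<\Delta_0/2$. Two closed-loop trajectories whose outputs at $t_1$ are within $\Delta$ then have the same record, and their maps $F_{t_1}$ are within $\eta$.

Partition $Y$ into finitely many Borel cells of diameter at most $\Delta/3$. If a cell has a point within $\Delta/3$ of the output at $t_1$ of some closed-loop trajectory, attach to it the record and the map $F_{t_1}$ of one such trajectory. Attach arbitrary data to the other cells. Denote by $\hat F(y)$ the map attached to the cell of $y$, and let $t_2\coloneqq t_1+\min\{\beta,\Delta/(3M)\}$. Whatever control is applied after $t_1$, for $t\in[t_1,t_2]$ the cell of $y(t)$ gives the correct record, and
\begin{equation}\label{eq:read}
\norm{\hat F(y(t))-F_{t_1}}\le\eta .
\end{equation}

\phase{2 (storing the model)} Blocks begin at the first sampling instant in $[t_1,t_2]$ and continue until $t_4$, where the last one is cut short. Blocks that begin before $t_2$ use the model $\hat F(y)$. By \eqref{eq:read} it is within $2\eta$ of $F_t$, so \eqref{eq:accuracy} holds.

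At the start of the first block the policy reads the record from the cell. If $t_0$ is one of the times $s_r$, it appends a point $a_r\in Y_0$ within $\gamma$ of the current output, hence within $2\gamma$ of $y(s_r)$. It also chooses $H\in\mathcal H$ within $\gamma$ of $\hat F(y)$, so that $\norm{H-F_t}\le\gamma+2\eta\le2\gamma$ throughout the round. This defines a mode $q$, which stays in the register until $t_4$. The initial status is waiting.

Divide $[t_1,t_2]$ into $N$ slots of equal length $\delta$, and set
\[
L_i\coloneqq\gamma\delta\,(i/N+\Z),\qquad L\coloneqq\bigcup_{i=1}^NL_i=\frac{\gamma\delta}{N}\,\Z .
\]
In the first block that begins in slot $i$, a moving trajectory becomes settled, and a waiting one becomes moving if $\norm{\hat F(y)-G_i}\le2\eta$. During slot $i$, moving trajectories steer to $L_i$, settled ones steer to $L$, and waiting ones command $u_q$.

Some $G_i$ is within $\eta$ of $F_{t_1}$, and by \eqref{eq:read} it passes the test if it is examined. So every trajectory becomes moving in some slot $i$. At $t_2$, its value of $\xi_q\cdot y-w_qt$ is within $O(\tau)$ of $L_i$. Moreover $\norm{G_i-F_t}\le4\eta\le\eta_0/B$ throughout the round.

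\phase{3 (acting)} Let $t_3\coloneqq t_4-\min\{\beta,\gamma\delta/(8MN)\}$. On $[t_2,t_3]$ every trajectory steers to $L$. The cells can no longer be trusted, and the two memories now maintain each other. At the start of a block, the register gives $q$. The point of $L$ nearest to $\xi_q\cdot y-w_qt$ then gives $i$, because the sets $L_i$ are disjoint. The model $G_i$ satisfies \eqref{eq:accuracy}, so the register survives for another block, and steering preserves the nearest point of $L$.

Let $\vartheta$ be the fraction of the blocks of this phase that command $u_q'$. The mean speed of $\xi_q\cdot y-w_qt$ is at least $c-7\gamma$ in these blocks, and at least $-7\gamma$ in the others. Its total displacement is $O(\tau)$, while $t_3-t_2\ge(t_4-t_0)/4$. Hence $\vartheta c-7\gamma\le O(\tau)$, and for small $\tau$
\begin{equation}\label{eq:fraction}
\vartheta\le8\gamma/c .
\end{equation}

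\phase{4 (separating the records)} The next sensing phase will erase the register, so we transfer its content to a scale independent of $\tau$. During $[t_3,t_4]$, the quantity $\xi_q\cdot y-w_qt$ moves by at most a quarter of the spacing of $L$, whatever is commanded. Thus $G_i$ can still be read, and the register keeps working.

Divide $[t_3,t_4]$ into slots, one for each pair of distinct modes. Let their lengths decrease so fast that a slot of length $\delta'$ is followed by slots of total length at most $\gamma\delta'/(8M)$. Consider the slot of the pair $\{q,\bar q\}$, of length $\delta'$. Choose a unit vector $\xi$ with $|\xi\cdot\xi_q|\ge\frac12$ and $|\xi\cdot\xi_{\bar q}|\ge\frac12$. The numbers $\xi\cdot H(u_q)$ and $\xi\cdot H(u_q')$ differ by at least $c/2\ge8\gamma$. So \eqref{eq:margin} holds for the mode $q$ with this $\xi$, with $w$ their midpoint, and with $u_q,u'_q$ suitably ordered. The same is true for $\bar q$, with its own speed and controls.

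With these data, steer the two modes to translates of $\gamma\delta'\Z$ chosen so that, at the end of the slot and up to $O(\tau)$,
\[
\xi\cdot y\in\gamma\delta'\Z\ \text{ for }q,\qquad \xi\cdot y\in\gamma\delta'(\tfrac12+\Z)\ \text{ for }\bar q .
\]
All other modes command a fixed control in $U_0$. At $t_4$, any two trajectories with modes $q$ and $\bar q$ have outputs at least $\gamma\delta'/4-O(\tau)$ apart. Different records belong to different modes, so $(P)$ holds at $t_4$ for small $\tau$.

\smallskip
This completes the round. Each decision uses only the time and the current output. Finitely many models occur at each instant, and finite choices are made by a fixed ordering, so the maps $k_j$ are Borel. They take a fixed value wherever the instructions do not apply. There are finitely many rounds, so all the conditions on $\tau$ hold when $\tau$ is small.

Phases 1, 2 and 4 fill at most a fraction $3\gamma$ of each round. By \eqref{eq:fraction}, the applied control equals $u_q$ outside a set of times of measure at most
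\[
\bigl(3\gamma+\gamma/(2M)+8\gamma/c\bigr)T+O(\tau).
\]
Furthermore, $u_q$ is within $\gamma$ of $u_{\ba}(t)$, where $\ba$ is the final record. Choosing $\gamma$ small in terms of $\rho$, $c$, $M$, $T$ and $\operatorname{diam}U$ gives \eqref{eq:emul}.

\step{6} We deduce \eqref{eq:main}. Since $\alpha$ may be discontinuous, we first make it tolerant to errors. For $\ba\in Y^R$, let $\Omega_{\ba}$ be the set, possibly empty, of those $\omega'$ whose outputs under $u_{\ba}$ satisfy $y(s_r)=a_r$ for all $r<R$. For $\omega'\in\Omega_{\ba}$ we have $u^\alpha_{\omega'}=u_{\ba}$.

There is $e(\ba)\in(0,\eps)$ with the following property: if the trajectory of a pair $(\omega,u)$ satisfies \eqref{eq:emul} with $\rho=e(\ba)$, then $d(\omega,\omega')<\eps$ for some $\omega'\in\Omega_{\ba}$. Indeed, counterexamples $\omega$ with $\rho\to0$ would have a limit point, and this point would belong to $\Omega_{\ba}$.

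Extend $e$ to shorter lists $\ba$, including the empty one, by backward induction. Choose a finite set $A(\ba)\subset Y$ such that the open balls with centres $a\in A(\ba)$ and radii $e(\ba,a)/2$ cover $Y$, and put
\[
e(\ba)\coloneqq\tfrac12\min_{a\in A(\ba)}e(\ba,a).
\]
Let $\alpha'$ be the following strategy. It replaces its measurement at $s_r$ by the first $a_r\in A(a_0,\dots,a_{r-1})$ whose ball contains that measurement, and it applies $\alpha_r(a_0,\dots,a_r)$.

Apply Steps 4 and 5 to $\alpha'$, with $\rho=e(\emptyset)$. For a closed-loop trajectory of the resulting policy, let $\ba\in Y^R$ be the list of centres that $\alpha'$ computes from the final record. Then $\norm{u^k_\omega-u_{\ba}}_1\le\rho\le e(\ba)/2$, where $u_{\ba}$ refers to $\alpha$, and
\[
|y(s_r)-a_r|\le\rho+\tfrac12e(a_0,\dots,a_r)\le e(\ba).
\]
The choice of $e(\ba)$ gives \eqref{eq:main}. If the maps $\alpha_r$ are continuous, then $\omega\mapsto u^\alpha_\omega$ is uniformly continuous in $L^1$, and the last assertion follows by decreasing $\eps$.
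\end{proof}

We can now answer question (A).

\begin{corollary}[Convergence of the values]\label{cor:values}
Assume $(H1)$--$(H3)$.
\begin{enumerate}
\item For every Borel probability measure $\mu$ on $\Omega$,
\[
\lim_{\tau\to0}V^\tau_\mu=V^{\ad}_\mu .
\]
Moreover, $V^\tau_\mu$ does not change if the maps $k_j$ are required to be continuous.
\item For every continuous $\Phi\colon\Omega\to\R$,
\[
\lim_{\tau\to0}\inf_k\sup_\omega\bigl(J_\omega[k]-\Phi(\omega)\bigr)=\inf_\alpha\sup_\omega\bigl(J_\omega[\alpha]-\Phi(\omega)\bigr),
\]
where $k$ ranges over memoryless policies with period $\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
Memoryless policies are strategies, so only upper bounds are needed. Part 2 follows from \eqref{eq:main} and the uniform continuity of $J$ and $\Phi$.

For part 1, we first make the maps of a strategy continuous, with an arbitrarily small change of the averaged cost. We replace them one at a time, starting from the last. By Lusin's and Tietze's theorems and projection onto $U$, there are continuous $U$-valued maps that converge to $\alpha_r$ almost everywhere for the law of $(y(s_0),\dots,y(s_r))$. This law does not depend on $\alpha_r$, and the later maps are already continuous. So the averaged costs converge, by dominated convergence. The same procedure, with the law of $y(j\tau)$, keeps a memoryless policy memoryless. It remains to apply Theorem~\ref{thm:main}, with $\omega'=\omega$, to a continuous strategy that nearly attains $V^{\ad}_\mu$.
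\end{proof}

The choices $\Phi=0$ and $\Phi=V$ give the minimax cost and the minimax regret. Part 1 also holds for any class of maps that is uniformly dense in $C^0(Y;U)$, such as neural networks of unrestricted size followed by the projection onto $U$.

\subsection{A case of study: analytic dynamics}\label{sec:analytic}

For analytic systems whose state is measured, the answer to question (B) is negative.

\begin{corollary}\label{cor:analytic}
Assume $(H1)$--$(H3)$. Let $C$ be the identity, and let $g(\cdot,u)$ be real analytic on $\R^n$ for all $g\in X$ and $u\in U$. For every $\eps>0$ and all sufficiently small $\tau$, there is a memoryless policy $k$ with period $\tau$ such that
\[
J_\omega[k]\le V(\omega)+\eps\qquad\text{for every }\omega\in\Omega .
\]
In particular, $V^\tau_\mu\to\int V\,d\mu$ as $\tau\to0$, uniformly in $\mu$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:values} with $\Phi=V$, it suffices to find strategies with arbitrarily small worst-case regret. We use a universal input. The existence of such inputs for analytic systems is due to Sussmann \cite{Sussmann} and to Sontag and Wang \cite{SW}. We prove the version that we need.

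Choose $\delta\in(0,T)$ such that changing a control on $[0,\delta]$ changes every cost by at most $\eps$. Let $E\subset[0,\delta]$ be the middle-thirds Cantor set. Let $(u_j)$ be a sequence in $U$ that has every point of $U$ as a cluster point, and let $u^\infty\coloneqq u_j$ on the gaps of $E$ of generation $j$.

Suppose that $(g,x_0)$ and $(g',x_0')$ have the same trajectory $x$ on $[0,\delta]$ under $u^\infty$, so that $x_0=x_0'$. We claim that they have the same trajectory under every control. Let $\mathcal I$ be the set of real analytic functions on $\R^n$ that vanish on $x(E)$. Given $t\in E$ and $u\in U$, there are gaps that shrink to $t$ and on which the control tends to $u$. On each gap we have $g(x,u_j)=g'(x,u_j)$ along the trajectory. So the components of $(g-g')(\cdot,u)$ belong to $\mathcal I$. If $\varphi\in\mathcal I$, Rolle's theorem gives a time in each gap at which $\nabla\varphi(x)\cdot g(x,u_j)=0$. So $\nabla\varphi\cdot g(\cdot,u)$ belongs to $\mathcal I$ too.

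Let $Z$ be the common zero set of $\mathcal I$. Along a solution of $\dot x=g(x,u)$ with constant $u$ that starts in $Z$, each $\varphi\in\mathcal I$ is analytic in time, and all its derivatives vanish initially. Hence the solution stays in $Z$. Since $x_0\in Z$ and $g=g'$ on $Z\times U$, the claim holds for piecewise constant controls, and by density for all controls.

For $N\ge1$, let $u^N$ equal $u^\infty$ on the gaps of generation at most $N$, and $u_1$ elsewhere. Let $\Omega_N$ be a $1/N$-net of $\Omega$. The strategy $\alpha^N$ applies $u^N$ on $[0,\delta]$ and measures the state at the multiples of $3^{-N}\delta$. It selects an $\omega'\in\Omega_N$ whose trajectory best fits these measurements in the maximum norm. After time $\delta$ it follows a fixed piecewise constant control that is $\eps$-optimal for $\omega'$.

As $N\to\infty$, the misfit tends to zero uniformly in the true $\omega$, and $u^N\to u^\infty$ in $L^1$. Thus the two components of any limit point of the pairs $(\omega,\omega')$ have the same trajectory under $u^\infty$, and by the claim they have the same cost functional. By compactness, $\sup_u|J_\omega[u]-J_{\omega'}[u]|\le\eps$ for all $\omega$ when $N$ is large. Then
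\[
J_\omega[\alpha^N]\le V(\omega')+3\eps\le V(\omega)+4\eps .
\]
Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

The corollary also says something about \emph{every} good solution of Problem~C. Take $\eps$ and $\tau$ as in its statement. Any policy $k$ whose averaged cost is at most $V^\tau_\mu+\eps$ satisfies
\[
\int_\Omega\bigl(J_\omega[k]-V(\omega)\bigr)\,d\mu(\omega)\le2\eps,
\]
and the integrand is nonnegative. Suppose, for instance, that $\mu=\pi\otimes\delta_{x_0}$ and that $\pi$ gives positive mass to the true dynamics $f$. Then $k$ is $2\eps/\pi(\{f\})$-optimal for $f$, whatever the size of $W_1(\pi,\delta_f)$. The two numerical examples of \cite{PPF} satisfy the assumptions of Corollary~\ref{cor:analytic}.

\section{Explicit Tests}\label{sec:tests}

The following examples can be computed by hand. In all of them the state $(x_1,x_2)$ is measured, $x(0)=0$ and $\dot x_1=1$, so that $x_1=t$. We take $U=[-1,1]$, $\ell=0$ and $h(x)=|x_2|$. The unknown parameter $\theta$ equals $1$ or $-1$ with equal probability. We fix a smooth function $\psi\ge0$ with compact support in $(0,1)$ and integral $1$.

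\subsection{Test 1: actuation}
Let $T=3$ and
\[
\dot x_2=\theta\psi'(x_1)+\psi(x_1-1)\,u+\theta\psi(x_1-2).
\]
Here $(H3)$ fails. A strategy can read $\theta$ before time $1$ and apply $u=-\theta$ on $[1,2]$, so $V^{\ad}_\mu=0$. On the other hand, both systems have $x_2=0$ on an interval ending at time $1$. For small $\tau$, a memoryless policy therefore gives them the same control on $[1,2]$. Then $x_2(3)=a+\theta$ with the same $a\in[-1,1]$ for both, and $V^\tau_\mu=1$. So $(H3)$ cannot be removed from Theorem~\ref{thm:main}.

\subsection{Test 2: sampling}
Let $T=2$ and $\dot x_2=u+\theta x_1$. The control $u=-\theta$ has cost $0$, so Corollary~\ref{cor:analytic} gives $V^\tau_\mu\to0$. Every open-loop control has averaged cost $2$.

Consider instead a continuous-time feedback $u=k(t,x)$ that is Lipschitz in $x$, uniformly in $t$. Let $x_2^\pm$ be the solutions for $\theta=\pm1$. The comparison principle gives $x_2^+(1)\ge x_2^-(1)$, and hence
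\[
x_2^+(2)-x_2^-(2)\ge\int_1^2(2t-2)\,dt=1 .
\]
The averaged cost is then at least $\frac12$. Thus sampled policies, which let trajectories step over each other, cannot be replaced by Lipschitz continuous-time feedback in our results.

\subsection{Test 3: analyticity and the Wasserstein estimate}
Let $T=2$. For $0\le\lambda\le1$, let $\pi_\lambda$ be the distribution of the dynamics
\[
\dot x_2=u+\theta\bigl(2\psi(x_1-1)+\lambda\bigr).
\]
Assumptions $(H1)$--$(H3)$ hold. For $\lambda=0$ an informed controller has cost $0$. Under any strategy, however, $x_2(1)$ does not depend on $\theta$, and $\theta x_2(2)\ge\theta x_2(1)+1$. So the Bayes-optimal value is at least $1$, and Corollary~\ref{cor:analytic} is false for $C^\infty$ dynamics.

For $\lambda>0$, the sign $\theta$ can be read after an arbitrarily short time, and the Bayes-optimal value is at most $2\lambda$. Yet $W_1(\pi_\lambda,\pi_0)\le\lambda$, where dynamics are compared in the sup norm. By Corollary~\ref{cor:values}, the limiting value of policy search is therefore discontinuous in $W_1$. The Lipschitz estimate of \cite{PPF} between two general distributions has no analogue for this value.

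\section{Conclusions}\label{sec:conclusions}

We have determined the limiting value of memoryless policy search for compact families of deterministic systems in which the control always affects the velocity of an exactly measured output. As the sampling period vanishes, policies that depend on the time and the current output do as well as arbitrary adaptive strategies, both on average and in the worst case. If the dynamics are analytic and the state is measured, they do as well as a controller that knows the system.

These results concern what the policy class can achieve, and say nothing about whether a training algorithm will find such policies. Our policies use a clock and read the output on a scale proportional to $\tau$, and we obtain no rate of convergence. It remains open how fast $V^\tau_\mu$ converges, how much is lost at a given noise level, and what happens for time-invariant policies or for outputs of higher relative degree.

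\end{document}
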